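# Consensus-based Formation Control over a Noiseless Broadcast Channel with Arbitrary Positive Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Molinari and Raisch proposed a formation controller for $n$ planar single integrators that uses three broadcasts per update over a noiseless wireless channel with unknown positive fading. They stated that it converges if the topology is strongly connected at every update. We show that this fails for some fading sequences. We then give deterministic controllers that use the same three broadcasts and work for every positive fading sequence. The first reaches the formation in finite time whenever the arcs that occur infinitely often form a strongly connected graph, however long the outages. The second converges exponentially, at a rate independent of the fading, whenever the topology is rooted over all windows of some fixed length. For $n\ge3$ the two relaxations cannot be combined: no deterministic controller handles all rooted topologies with unbounded outages, even over perfect links. Throughout, the centroid is required to lie in the bounding box of the agents' initial estimates.

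## I. Introduction

Agents that are to take up a formation must first agree on its location. Over a wireless medium they can do so by transmitting simultaneously, so that each receiver observes a weighted sum of its neighbors' signals. The number of transmissions is then independent of the size of the network. The weights, however, are set by fading and are unknown.

Normalizing by a pilot signal turns the received sum into a convex combination [2]. On this basis, Molinari and Raisch [1] designed a controller with three transmissions per update. Their Theorem 1 asserts asymptotic convergence if the topology is strongly connected at every update. Collision avoidance was added in [3]. The most general formation result we know [4] treats heterogeneous agents. It assumes that products of the normalized channel matrices contract uniformly over windows of fixed length, which restricts both fades and outages. Finite-time max-consensus over a fading channel was obtained in [5] for a fixed strongly connected graph. Receiver noise is treated in [6], [7] under statistical fading models, and is not considered here.

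More is known for perfect links. Linear averaging can fail under unbounded outages, even if the recurring arcs form a strongly connected graph [8]. If every graph is rooted, disagreement can be halved every $n-1$ rounds [9], and this is nearly optimal [10]. Eventual exact agreement is possible in rooted networks with bounded outages [11], but not with unbounded ones [12].

This paper keeps the noiseless channel of [1], allows arbitrary positive fading, and changes the controller. A change is necessary, because Theorem 1 of [1] is false for such fading (Proposition 1). The results cover the four combinations of connectivity and outage assumptions.

| | Bounded outages | Unbounded outages |
|---|---|---|
| **Strongly connected** | finite time (Theorems 1, 2) | finite time (Theorem 1) |
| **Rooted** | exponential convergence (Theorem 2) | impossible for deterministic controllers if $n\ge3$ (Theorem 3) |

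Each positive entry is attained with three transmissions per update by anonymous agents that know nothing about the network. The negative entry holds even for perfect links. For these four classes, therefore, interference and fading do not affect solvability.

There are also quantitative results. If $n$ is known and every graph is rooted, Theorem 2 attains the rate that [9] obtains over perfect links. Under the hypothesis of [1], Theorem 4 gives the exact formation in fewer than $2n^2$ updates, without knowledge of $n$.

Sections II–IV fix the notation, the problem and the channel. Section V defines two control laws. Section VI analyzes them and proves the impossibility result. Section VII gives time bounds for three and five transmissions. An example and open questions follow in Sections VIII and IX.

## II. Notation

We write $\mathbb N$ and $\mathbb N_0$ for the positive and nonnegative integers. Graphs are directed and have node set $\mathcal N=\{1,\dots,n\}$, with $n\ge2$. Self-loops are optional. An arc $(j,i)$ means that $i$ hears $j$, and $\mathcal N_i(k)$ is the set of nodes that $i$ hears in the graph $\mathcal G(k)$. The arc *enters* a set $S$ if $j\notin S$ and $i\in S$.

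A graph is *rooted* if some node, a root, has a path to every other node. It is *strongly connected* if every node is a root. Following a path from a root gives two facts.

- **(G1)** In a strongly connected graph, every nonempty proper subset of $\mathcal N$ is entered by an arc.
- **(G2)** In a rooted graph, at least one of any two disjoint nonempty sets is entered by an arc.

A sequence $\{\mathcal G(k)\}_{k\in\mathbb N_0}$ is *$B$-rooted* (*$B$-strongly connected*) if the union of any $B$ consecutive graphs is rooted (strongly connected). Its *limit graph* $\mathcal G_\infty$ consists of the arcs that occur infinitely often. A $B$-strongly connected sequence has a strongly connected limit graph. The hypothesis of [1] is $1$-strong connectivity.

## III. Problem Description

Agent $i$ has position $\mathbf p_i=[x_i,y_i]'$, dynamics $\dot{\mathbf p}_i=\mathbf u_i$, and desired displacement $\mathbf d_i$. Its initial estimate of the centroid is the *offset* $\mathbf z_i:=\mathbf p_i(0)-\mathbf d_i$. Communication takes place at common update times $0=t_0<t_1<\cdots$, where $t_{k+1}-t_k\ge\Delta_1$ for a known $\Delta_1>0$. The topology at $t_k$ is $\mathcal G(k)$.

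Let $\mathcal Z$ be the smallest closed axis-parallel box containing all offsets. The formation is *achieved* if
$$\exists\,\mathbf p^*\in\mathcal Z:\quad\forall i\in\mathcal N,\ \lim_{t\to\infty}\mathbf p_i(t)=\mathbf p^*+\mathbf d_i.\tag{1}$$
It is *reached at $t_K$* if, in addition, $\mathbf p_i(t)=\mathbf p^*+\mathbf d_i$ for all $i$ and all $t\ge t_K$. The condition $\mathbf p^*\in\mathcal Z$ holds automatically for averaging laws. We impose it to exclude the trivial solution of a preprogrammed centroid.

In our controllers, agent $i$ keeps a reference $\mathbf r_i(k)$ with $\mathbf r_i(0)=\mathbf z_i$. At update $k$ it computes $\mathbf r_i(k+1)$ and applies
$$\mathbf u_i(t)=\begin{cases}(\mathbf r_i(k+1)-\mathbf r_i(k))/\Delta_1,&t\in[t_k,t_k+\Delta_1),\\ \mathbf 0,&t\in[t_k+\Delta_1,t_{k+1}).\end{cases}\tag{2}$$
Thus $\mathbf p_i(t_k)-\mathbf d_i=\mathbf r_i(k)$, and the motion between updates is along a segment. It suffices to analyze the references.

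## IV. Communication System

### A. Wireless Multiple Access Channel

**Definition 1** (as in [1])**.** If each agent $j$ broadcasts $\tau_j\in\mathbb R$ at update $k$, then agent $i$ receives $\sum_{j\in\mathcal N_i(k)}\xi_{ij}(k)\tau_j$. The fading coefficients $\xi_{ij}(k)>0$ are unknown, and are the same for all signals of one update.

We assume no bound and no statistical model for the coefficients. As in [1], there is no noise and real numbers are processed exactly.

### B. Communication System Design

Each agent broadcasts one signal per coordinate and the pilot $1$, on three orthogonal channels. Dividing by the received pilot gives, for each coordinate,
$$\zeta_i=\frac{\sum_{j\in\mathcal N_i(k)}\xi_{ij}(k)\tau_j}{\sum_{j\in\mathcal N_i(k)}\xi_{ij}(k)}.$$
An agent that receives no pilot sets $\zeta_i:=\tau_i$. Our controllers rely on one property of $\zeta_i$ only.

**Observation 1.** Let $\mathcal N_i(k)\ne\emptyset$. If $\tau_j\ge c$ for all $j\in\mathcal N_i(k)$, then $\zeta_i\ge c$, with equality if and only if all these $\tau_j$ equal $c$. The same holds with $\le$.

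The controller of [1] needs more than this. It broadcasts $\tau_j=x_j-d_j^x$ and uses an auxiliary state $\vartheta_i$. Between updates, $\dot x_i=-a(x_i-\vartheta_i)$ and $\dot\vartheta_i=b(x_i-\vartheta_i)$. At updates, $\vartheta_i$ is replaced by $(1-\sigma)\vartheta_i+\sigma(d_i^x+\zeta_i)$. Here $a,b>0$ and $\sigma\in(0,1)$.

**Proposition 1.** There are a fixed strongly connected graph, positive fading coefficients and initial states for which the controller of [1] does not converge to the formation, whatever its gains.

*Proof.* Let $n=4$. Give the arcs $(1,2),(2,1),(3,4),(4,3)$ the coefficient $1$, and the arcs $(2,3),(4,1)$ the coefficient $\varepsilon_k=2^{-k-3}$. Start the variables $x_i-d_i^x$ and $\vartheta_i-d_i^x$ at $0$ for $i=1,2$ and at $1$ for $i=3,4$. They all remain in $[0,1]$.

Let $M$ be the largest of the four variables of agents 1 and 2. It does not increase between updates. At update $k$ we have $\zeta_1\le M+\varepsilon_k$ and $\zeta_2\le M$. Hence $M\le\sum_k\varepsilon_k=1/4$ at all times. By symmetry, the variables of agents 3 and 4 never fall below $3/4$. ∎

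The proof in [1] invokes Wolfowitz's theorem [13], which requires a finite family of matrices or a uniform contraction bound. Positive coefficients alone provide neither.

## V. Proposed Solution

The two coordinates are treated independently and share the pilot. We describe the $x$-coordinate. Let
$$\phi(x):=\tfrac12+\tfrac1\pi\arctan x,\qquad w_i:=\phi(z_i^x)\in(0,1).$$
Write $\underline w:=\min_iw_i$, $\overline w:=\max_iw_i$ and $D:=\overline w-\underline w$. In both laws below, agent $i$ has a scalar state $s_i$ with $s_i(0)=w_i$, and all broadcast signals lie in $[0,1]$.

### A. The label law

A *label* is an integer $\ell\ge2$. Its *depth* is $m(\ell):=\lfloor\log_2\ell\rfloor$ and its *value* is $\mathrm{val}(\ell):=2^{-m(\ell)}\ell-1\in[0,1)$. For $m\in\mathbb N$, let
$$\lambda_i(m):=2^m+\lfloor2^mw_i\rfloor .$$
This label has depth $m$, and its value is $w_i$ truncated to $m$ binary digits. An agent is *unlabeled* while $s_i=w_i$. Afterwards its state is a label.

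At each update, agent $i$ broadcasts $\tau_i=s_i/(1+s_i)$ and computes $\mu_i:=\zeta_i/(1-\zeta_i)$. These maps are increasing and mutually inverse, so Observation 1 holds with $s_j,\mu_i$ in place of $\tau_j,\zeta_i$. The state is updated as follows.

- **(L1)** If $\mu_i\le s_i$, keep $s_i$.
- **(L2)** If $\mu_i>s_i$ and $i$ is unlabeled, set $s_i:=\lambda_i(m_i)$, where $m_i$ is the least $m\in\mathbb N$ with $2^{-m}\le\mu_i-w_i$.
- **(L3)** If $\mu_i>s_i$ and $i$ is labeled, set $s_i:=\max\{\ell,\lambda_i(m(\ell))\}$, where $\ell=\lceil\mu_i\rceil$.

The reference is $\phi^{-1}(\mathrm{val}(s_i))$ if $s_i$ is a label of positive value, and $z_i^x$ otherwise.

Rounding is a familiar way to obtain finite termination [14]. In (L3) it turns an arbitrarily faint contribution into a full step. The difficulty is that the agents must also agree on a grid fine enough for $\mathbf p^*\in\mathcal Z$, using the same scalar signal. A receiver cannot tell whether a faint contribution came from an offset or from a label. The law is built so that this does not matter: the first use of (L2) selects a sufficient depth, and later uses can only refine the grid.

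### B. The bisection law

Each update has a *level* $m\in\mathbb N$, fixed in advance by a common schedule. The *thresholds* of level $m$ are the odd multiples of $2^{-m}$. Let $Q_m(s):=s$ if $s$ is a threshold. Otherwise, let $Q_m(s)$ be the even multiple of $2^{-m}$ nearest to $s$. The map $Q_m$ is nondecreasing.

Agent $i$ broadcasts $\tau_i=Q_m(s_i)$. If $s_i$ is a threshold or $\zeta_i=\tau_i$, it keeps its state. Otherwise it sets
$$s_i:=\tau_i+2^{-m}\operatorname{sgn}(\zeta_i-\tau_i).\tag{3}$$
The reference is $\phi^{-1}(s_i)$. We use two schedules.

- The *tuned schedule* with parameter $L\in\mathbb N$ uses level $1+\lfloor k/L\rfloor$ at update $k$.
- The *universal schedule* has no parameter. An $(L,M)$-*sweep* uses the levels $1,\dots,M$ in order, each for $L$ updates. Stage $\rho=1,2,\dots$ consists of the $(2^l,\lfloor2^{\rho-l}/l^2\rfloor)$-sweeps for $l=1,\dots,\rho$.

Spreading one halving over $n-1$ rooted rounds is the idea of [9]. Digit-by-digit search has been used for over-the-air max-consensus [15], and repeated halving for approximate agreement [16]. The universal schedule is a restart scheme in the spirit of [17].

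## VI. Convergence

All results refer to the motion (2) and the channel of Definition 1, unless stated otherwise.

### A. Strong connectivity with unbounded outages

**Theorem 1.** Let the agents run the label law, and let $\mathcal G_\infty$ be strongly connected. Then, for all initial positions and all positive fading coefficients, the formation is reached in finite time.

If $D=0$, then $\mu_i=s_i$ at every update, and all references keep their common initial value. Assume therefore that $D>0$.

**Proposition 2.** Some agent $i$ applies (L2) with $2^{-m_i}\le D$.

*Proof.* While nobody is labeled, the states are the $w_j$. By (G1), at some update an arc enters $\{i:w_i=\underline w\}$. If nobody is labeled by then, its receiver obtains $\mu_i>w_i$ by Observation 1. So (L2) is applied at some update. At the first such update all states are at most $\overline w$. Hence $2^{-m_i}\le\mu_i-w_i\le D$. ∎

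Each agent applies (L2) at most once. Let $m^*$ be the largest depth $m_i$ chosen during the whole run, and put
$$\Lambda:=\max_i\lambda_i(m^*)=2^{m^*}+\lfloor2^{m^*}\overline w\rfloor .$$
By Proposition 2, $2^{-m^*}\le D$.

**Proposition 3.** For all $i$ and $k$, $s_i(k)\le s_i(k+1)\le\Lambda$.

*Proof.* Monotonicity is immediate from the rules. Initially $s_i<1<\Lambda$. Suppose that all states are at most $\Lambda$, so that $\mu_i\le\Lambda$. Since $\lambda_i$ is increasing, (L2) gives $\lambda_i(m_i)\le\lambda_i(m^*)\le\Lambda$. In (L3), $\ell\le\Lambda$ because $\Lambda$ is an integer. Hence $m(\ell)\le m^*$ and $\lambda_i(m(\ell))\le\Lambda$. ∎

*Proof of Theorem 1.* After its first change, each state is a nondecreasing bounded integer. So all states are constant from some update on.

These final states are equal. Otherwise, by (G1), an arc of $\mathcal G_\infty$ enters the set of agents with the least final state. At its next occurrence the receiver obtains $\mu_i>s_i$ and changes its state, a contradiction.

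The common final state $s$ satisfies $2^{m^*}\le s\le\Lambda$, so it is a label of depth $m^*$. Every label written by (L2) or (L3) satisfies $s_i\ge\lambda_i(m(s_i))$. Applying this to an agent with $w_i=\overline w$ gives $s=\Lambda$. Finally,
$$\underline w\le\overline w-2^{-m^*}<\mathrm{val}(\Lambda)\le\overline w .$$
All references therefore end at $\phi^{-1}(\mathrm{val}(\Lambda))\in[\min_iz_i^x,\max_iz_i^x]$. The same argument applies to the $y$-coordinate. ∎

The time taken by the label law depends on the fading, and its references may leave $\mathcal Z$ before they settle. Section VII removes both drawbacks at the cost of two more transmissions.

### B. Rooted topologies with bounded outages

Let $R:=\max_i\|\mathbf z_i\|_\infty$ and $\kappa:=\pi(1+R^2)$. Then $\phi^{-1}$ is $\kappa$-Lipschitz on $[\underline w,\overline w]$.

**Theorem 2.** Let the agents run the bisection law on a $B$-rooted sequence, with arbitrary positive fading coefficients. Then $\mathbf p_i(t)-\mathbf d_i\in\mathcal Z$ for all $i$ and $t$, and the following hold.

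(a) Under the tuned schedule with $L\ge(n-1)B$, the formation is achieved, and
$$\|\mathbf p_i(t)-\mathbf d_i-\mathbf p^*\|_\infty\le\kappa\,2^{-\lfloor k/L\rfloor}\qquad\text{for all }i,\ k\text{ and }t\ge t_k.\tag{4}$$

(b) Under the universal schedule, the formation is achieved, and (4) holds with $L$ replaced by $8l^22^l$, where $l=\max\{1,\lceil\log_2((n-1)B)\rceil\}$.

(c) In (a), suppose that the sequence is $B$-strongly connected and that the offsets are not all equal. Let $\delta$ be the shortest nonzero side length of $\mathcal Z$. Then the formation is reached at $t_K$ with $K=L\lceil\log_2(\kappa/\delta)\rceil$.

Let $I(k)$ be the smallest closed interval containing all $s_i(k)$. A *dyadic interval of order $m$* is an interval $[j2^{-m},(j+1)2^{-m}]$ with integer $j$.

**Proposition 4.** At every level and for every graph, $I(k+1)\subseteq I(k)$.

*Proof.* Suppose that (3) is applied with $\zeta_i>\tau_i$. Then some neighbor $j$ has $Q_m(s_j)>\tau_i$. The map $Q_m$ is nondecreasing and equals $\tau_i$ on $(\tau_i-2^{-m},\tau_i+2^{-m})$, an interval that contains $s_i$. Hence $s_i<\tau_i+2^{-m}\le s_j$. The case $\zeta_i<\tau_i$ is symmetric. ∎

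**Proposition 5.** Let $I(k)$ lie in a dyadic interval of order $m-1$ with midpoint $q$. Let level $m$ be used at the updates $k,\dots,k'-1$, where $k'-k\ge(n-1)B$.

(i) If the sequence is $B$-rooted, then $I(k')$ lies in a dyadic interval of order $m$.

(ii) If it is $B$-strongly connected and $q\in I(k)$, then $I(k')=\{q\}$.

*Proof.* By Proposition 4, the states stay in $[q-2^{-m},q+2^{-m}]$. The only threshold in this interval is $q$. Let $U$ and $V$ be the sets of agents with states above and below $q$. Agents in $U$ send $q+2^{-m}$ and agents in $V$ send $q-2^{-m}$. The others send $q$ and keep their states.

Agents in $U$ send the largest signal present. By Observation 1, such an agent moves to $q$ if it hears anyone outside $U$, and otherwise keeps its state. The same holds for $V$. So neither set gains members, and each loses a member whenever an arc enters it.

(i) Suppose that $U$ and $V$ are both nonempty at $k'$, and hence throughout. By (G2), $|U|+|V|$ decreases in every block of $B$ updates. After $n-1$ blocks it is at most $1$, a contradiction. So all states lie in one closed half of the interval.

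(ii) Here $|U|,|V|\le n-1$ at update $k$. By (G1), each set loses a member in every block of $B$ updates until it is empty. ∎

*Proof of Theorem 2.* Proposition 4 gives the invariance of $\mathcal Z$. All states lie in $[0,1]$, which has order $0$. By Proposition 5(i) and induction, any $(L,M)$-sweep with $L\ge(n-1)B$ leaves $I$ with length at most $2^{-M}$.

(a) The first $k$ updates contain an $(L,\lfloor k/L\rfloor)$-sweep. The nested intervals $I(k)$ therefore have length at most $2^{-\lfloor k/L\rfloor}$ and shrink to a point $w^*$. Both $\phi^{-1}(w^*)$ and all $x_i(t)-d_i^x$ with $t\ge t_k$ lie in $\phi^{-1}(I(k))$. This gives (4).

(b) The length of $I(k)$ is always at most $1$, so it suffices to treat $k\ge8l^22^l$. Stage $\rho$ has at most $2^\rho\sum_{j\ge1}j^{-2}<2^{\rho+1}$ updates. It is therefore completed within the first $2^{\rho+2}$ updates. Take $\rho=\lfloor\log_2k\rfloor-2$. Then $2^{\rho+2}\le k$ and $2^\rho>k/8\ge2^l$. So stage $\rho$ is completed before update $k$ and contains a $(2^l,M)$-sweep with $M\ge\lfloor k/(8l^22^l)\rfloor$. Since $2^l\ge(n-1)B$, we conclude as in (a).

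(c) A coordinate with $D=0$ never moves. If $D>0$, then $D\ge\delta/\kappa$. Let $m_0$ be the first level with a threshold in $I(0)$. For $m=\lceil\log_2(1/D)\rceil$, the interval $I(0)\subset(0,1)$ contains a multiple of $2^{-m}$, which is a threshold of some level at most $m$. Hence $m_0\le\lceil\log_2(\kappa/\delta)\rceil$.

Before level $m_0$ all agents send the same signal, so nobody moves. The interval $I(0)$ lies in a dyadic interval of order $m_0-1$ and contains its midpoint. By Proposition 5(ii), all states agree after $Lm_0$ updates. By Proposition 4, they then remain constant. ∎

**Remark 1 (the rate is nearly optimal).** Let $n\ge4$, and let every graph be rooted. For a deterministic consensus algorithm over perfect links, let $\delta_k$ be the diameter of the set of limits still reachable after $k$ rounds. By [10, Theorem 3], the supremum over executions of $\limsup_k\delta_k^{1/k}$ is at least $2^{-1/(n-2)}$.

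An error bound $C\gamma^k$ that is uniform over these graph sequences gives $\delta_k\le2C\gamma^k$ in each coordinate. Hence $\gamma\ge2^{-1/(n-2)}$. Theorem 2(a) with $L=n-1$ attains $\gamma=2^{-1/(n-1)}$ under arbitrary positive fading.

**Remark 2 (other dynamics).** The contraction assumption of [4] implies that the sequence is $B$-rooted for some $B$. The agents in [4] can track any constant target with error at most $Ce^{-\lambda t}$ times the initial error. Our references use no position feedback, so such an agent may adopt $\mathbf d_i+\mathbf r_i$ as its target every $T$ time units, where $Ce^{-\lambda T}\le1/2$.

If the references converge, the errors just after retargeting satisfy $\epsilon_{j+1}\le\epsilon_j/2+o(1)$, and so tend to zero. Thus (1) also holds for these agents under the hypotheses of Theorem 1, Theorem 2(a) or Theorem 2(b). The condition that [4] places on the communication rate is not needed.

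### C. Rooted topologies with unbounded outages

We now grant the agents *perfect links*. They know $n$, their own indices and all displacements. At each update they receive the index and the entire history of every neighbor. A sender is not told who hears it. A deterministic controller is any rule by which an agent's motion depends only on these data, its own offset, and time.

**Theorem 3.** Let $n\ge3$. Even with perfect links, no deterministic controller achieves (1) for all initial positions and all sequences whose limit graph is rooted.

The graph pattern below comes from the counterexample for averaging in [8], and the use of agents that hear nobody follows [10]. The impossibility results of [11], [12] concern eventual exact agreement, so they do not rule out (1).

Suppose that such a controller exists. Fix offsets with $z_2^x=0$ and $z_3^x=1$, and write $\tilde x_i:=x_i-d_i^x$. A *prefix* $P$ is a finite initial sequence of graphs.

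If agent $i$ hears nobody after $P$, its trajectory does not depend on the other arcs. One such continuation is the constant star with arcs from $i$ to all other agents, which is rooted. So $\tilde x_i$ converges. We call its limit the *resting point* $X_i(P)$. It has two properties.

- It is unchanged if $P$ is extended by graphs in which $i$ hears nobody.
- For the empty prefix it equals $z_i^x$. Indeed, agent $i$ behaves as it would if all offsets were $\mathbf z_i$, and in that case $\mathcal Z=\{\mathbf z_i\}$.

**Proposition 6.** Let $i\ne j$, let $\varepsilon>0$, and let $P$ be a prefix. There is a finite extension $P'$ of $P$ that uses the arc $(j,i)$ at least once, uses no other arc, and satisfies $|X_i(P')-X_j(P)|\le\varepsilon$.

*Proof.* Suppose not. Append to $P$ the graph with the single arc $(j,i)$. The resting point of $i$ is now more than $\varepsilon$ from $X_j(P)$. We can therefore append empty graphs until $|\tilde x_i(t)-X_j(P)|>\varepsilon$ at some time $t$ in the appended stretch. Repeating these two steps forever gives a sequence along which $\tilde x_i$ does not converge to $X_j(P)$.

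Now add the arcs $(j,l)$, $l\notin\{i,j\}$, to every graph after $P$. Agent $j$ still hears nobody and agent $i$ hears only $j$, so their trajectories are unchanged. In particular, $\tilde x_j\to X_j(P)$. The limit graph has the root $j$, yet (1) fails. This is a contradiction. ∎

*Proof of Theorem 3.* We build a sequence in steps $h=1,2,\dots$, while $l$ cycles through $2,\dots,n$. In step $h$, apply Proposition 6 with $\varepsilon=2^{-h-4}$, first to the arc $(l,1)$ and then to the arc $(1,l)$.

The first application leaves $X_l$ unchanged and brings $X_1$ within $\varepsilon$ of it. The second brings $X_l$ within $\varepsilon$ of this $X_1$. So $X_l$ moves by at most $2^{-h-3}$, and the resting points of the agents outside $\{1,l\}$ do not move. Summing over $h$ shows that $X_2\le1/8$ and $X_3\ge7/8$ after every step.

End each step by appending empty graphs until $\tilde x_2$ and $\tilde x_3$ are both within $1/8$ of their resting points. Then $\tilde x_3-\tilde x_2\ge1/2$ at arbitrarily late times, so (1) fails. But the limit graph is the bidirectional star centered at agent 1, which is rooted. This contradicts the assumption on the controller. ∎

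## VII. Number of Transmissions

Both laws of Section V use three orthogonal transmissions per update, as in [1]. We now give time bounds that depend on neither the fading nor the initial positions. Three transmissions suffice under the hypothesis of [1], and five suffice under that of Theorem 1.

The laws eliminate candidates for the maximum. Candidates, selective silence and phases of growing length are taken from [5], where the graph is fixed.

Order $\mathbb R^2$ lexicographically by $\prec$, add a least element $\bot$, and let $\mathbf z^*$ be the largest offset. Lexicographically positive vectors are closed under addition and positive scaling, so Observation 1 holds for this order.

Initially every agent is a *candidate*. A candidate holds the *token* $\mathbf v_i=\mathbf z_i$. Any other agent holds a token in $\mathbb R^2$ or none, written $\mathbf v_i=\bot$. Agents with a token broadcast its coordinates and the pilot. The others are silent on these three channels. Let $\bar{\mathbf v}_i$ be the normalized reception, or $\bot$ if no pilot arrives. The reference is the token held most recently.

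**Clocked law (three transmissions).** The updates are divided into phases of lengths $1,2,3,\dots$. At the start of each phase, non-candidates discard their tokens. Whenever $\bar{\mathbf v}_i\succ\mathbf v_i$, agent $i$ sets $\mathbf v_i:=\bar{\mathbf v}_i$ and, if it is a candidate, resigns permanently.

**Counter law (five transmissions).** Every agent also broadcasts an integer counter $e_i$, initially $0$, together with a second pilot. Let $\bar e_i$ be the normalized reception, or $e_i$ if this pilot does not arrive.

- **(C1)** If $\bar e_i>e_i$, the agent sets $e_i:=\lceil\bar e_i\rceil$. A non-candidate also discards its token.
- **(C2)** If $\bar e_i=e_i$ and $\bar{\mathbf v}_i\succ\mathbf v_i$, a non-candidate sets $\mathbf v_i:=\bar{\mathbf v}_i$. A candidate instead resigns permanently, discards its token and increases $e_i$ by one.

Both conditions refer to the values before the update. In all other cases nothing changes.

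If $\mathcal G_\infty$ is strongly connected, put $k_0=0$, and let $k_{j+1}$ be the least $k>k_j$ for which the union of $\mathcal G(k_j),\dots,\mathcal G(k-1)$ is strongly connected. We call these blocks of updates *windows*.

**Theorem 4.** For all initial positions and all positive fading coefficients, both laws keep every $\mathbf p_i(t)-\mathbf d_i$ in the convex hull of the offsets. The formation is reached at $t_K$, with $\mathbf p^*=\mathbf z^*$, in each of the following cases.

(a) The clocked law is used, every $\mathcal G(k)$ is strongly connected, and $K=(n-1)(2n-1)$.

(b) The counter law is used, $\mathcal G_\infty$ is strongly connected, and $K=k_{2n(n-1)}$.

Every token is a convex combination of offsets, which proves the first assertion. In particular, no token exceeds $\mathbf z^*$. An agent with offset $\mathbf z^*$ therefore never resigns, and there are at most $n-1$ resignations.

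**Proposition 7.** Suppose that, throughout $n-1$ consecutive windows, all tokens evolve by $\mathbf v_i:=\max\{\mathbf v_i,\bar{\mathbf v}_i\}$, and that all tokens present at the start are $\succeq\mathbf c$. If $\mathbf c\prec\mathbf z^*$, every agent ends with a token $\succ\mathbf c$. If $\mathbf c=\mathbf z^*$, every agent ends with the token $\mathbf z^*$.

*Proof.* All tokens remain $\succeq\mathbf c$. Let $S$ be the set of agents that already hold a token as claimed. It is nonempty and never loses members. By Observation 1, an agent that hears a member of $S$ joins $S$. By (G1) applied to the complement, $S$ grows in every window until $S=\mathcal N$. ∎

*Proof of Theorem 4.* (a) Each update is a window. Consider a phase of length at least $n-1$, and let $\mathbf c$ be the least offset of a candidate at its start. If $\mathbf c\prec\mathbf z^*$, Proposition 7 shows that this candidate resigns. So one of the $n$ phases of lengths $n-1,\dots,2n-2$ has $\mathbf c=\mathbf z^*$. At its end everyone holds $\mathbf z^*$, and no other token appears later. These phases end after $1+\dots+(2n-2)=K$ updates.

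(b) Let $E$ be the current largest counter. It grows only through resignations, by one at a time, so $E\le n-1$. We claim that the following always holds.

$(*)$ Every token held by an agent with counter $E$ is a convex combination of offsets of current candidates with counter $E$.

This is true initially. If an update increases $E$, the agents with the new counter have just resigned and hold no token.

Suppose instead that an update leaves $E$ unchanged. Then the candidates with counter $E$ remain candidates. An agent that arrives at counter $E$ either is a candidate or holds no token. An agent with counter $E$ that accepts a token has $\bar e_i=E$, so all its neighbors have counter $E$ by Observation 1. This proves $(*)$.

Call a window *quiet* if no counter changes in it. Counters are nondecreasing and their sum is at most $n(n-1)$. So at least $n(n-1)$ of the first $2n(n-1)$ windows are quiet.

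In a quiet window all counters are equal. Otherwise an arc would enter the set of agents with the least counter and trigger (C1). There are at most $n$ possible common values, so some $n-1$ of these quiet windows share one. By monotonicity, the quiet windows with a given value are consecutive.

During these $n-1$ windows nobody resigns and $\bar e_i=e_i$, so the tokens evolve as in Proposition 7. By $(*)$, that proposition applies with $\mathbf c$ equal to the least offset of a candidate. This candidate keeps its token, so $\mathbf c=\mathbf z^*$. Thus all agents end with the token $\mathbf z^*$ and equal counters. After that, neither rule applies again. ∎

## VIII. Example

We follow both laws of Section V by hand on the network of Proposition 1, where the controller of [1] keeps an error of at least $1/2$ forever. The $x$-offsets $(0,0,1,1)$ give $w=(\frac12,\frac12,\frac34,\frac34)$.

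Under the bisection law with $L=3$, the first signals are $(\frac12,\frac12,1,1)$. Agent 3 receives less than $1$ and moves to $\frac12$ at update 0. Agent 4 follows at update 1. The references agree on $x^*=0$.

Under the label law, agent 1 obtains $\mu_1-w_1=3/124$ at update 0 and takes the label $96$, of depth 6. Agent 3 takes the label $112$, also of depth 6, at update 2. From update 5 on, agents 1 and 2 climb by one label every two updates, although the coupling decays geometrically. After update 36 everyone holds $\Lambda=112$. Its value is $\frac34$, so $x^*=1$.

## IX. Conclusion

Over a noiseless channel with arbitrary positive fading, three broadcasts per update suffice for finite-time formation when the limit graph is strongly connected. They also suffice for exponential convergence when the topology is rooted over bounded windows. For $n\ge3$, no deterministic controller covers all sequences with a rooted limit graph.

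The controllers compare real numbers exactly, and no robustness to receiver noise is claimed. Collisions are not treated. We leave open whether one three-transmission law can cover the hypotheses of both Theorem 1 and Theorem 2, and whether the quadratic bounds of Theorem 4 can be made linear.
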